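\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{The parallel Howard's algorithm started from above:\\
a sharp mesh-independent rate\\ for controllable Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel Howard's algorithm solves a discrete Hamilton--Jacobi--Bellman
equation alternately on non-overlapping subdomains and on their interface.
It is known to converge, but the standard contraction estimate degenerates
as the mesh size $h$ tends to zero. We consider discounted first order
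equations with $\theta$-H\"older data, and monotone schemes on a uniform
grid that are controllable along the axes. For regular decompositions with
subdomains of size $L$, and an initial guess above the solution, we prove
that the maximum error after $k$ iterations is
$O(e^{-ckL}+k^{-\theta}e^{-ckh})$, with constants independent of $h$ and $L$.
For Lipschitz data and fixed $L$ this is a mesh-independent rate $O(1/k)$.
The bound persists if the sequential interface problem is replaced by one
explicit update. A single planar equation attains the bound, up to the
constants, in all three parameters. Examples show that mesh independence can
fail if one starts from below or drops controllability or convexity.
\end{abstract}

\section{Introduction}

\emph{Howard's algorithm}, or \emph{policy iteration} \cite{H60}, is a
standard solver for discrete Bellman equations. It converges superlinearly
on a fixed grid \cite{BMZ09}, at the price of one global linear system per
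step. To avoid these systems, Festa \cite{F18} introduced a \emph{parallel
Howard's algorithm} (PHA). Each iteration solves the equation in parallel on
non-overlapping subdomains, and then on the interface between them. The main
result of that paper, \cite[Theorem 2]{F18}, is the convergence of the
iterates on a fixed grid, without a rate. Since every iteration requires all
threads to communicate, one would like to know how many iterations are
needed, and whether this number grows when the grid is refined.

Domain decomposition for Bellman equations goes back to Sun \cite{S93} and to
Camilli, Falcone, Lanucara and Seghini \cite{CFLS94}; see also \cite{ZZ03},
and \cite{CCFP12} for subdomains adapted to the dynamics. The general tool
for estimating the speed of such iterations is contraction in the maximum
norm \cite{BT89}. For first order equations it gives a factor $1-ch$ per
iteration, hence $O(h^{-1}\log(1/\varepsilon))$ iterations for an accuracy
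$\varepsilon$. The same factor appears in the recent global estimate of Cho
and Kim \cite{CK26} for policy iteration without decomposition. For eikonal
equations, Chacon and Vladimirsky \cite{CV12} developed convergent methods on
non-overlapping cells and assessed their efficiency experimentally. We know
of no earlier rate for the PHA that is uniform in the mesh.

We prove such a rate. If the data are $\theta$-H\"older, the scheme is
controllable along the axes of a uniform grid, the decomposition is regular
with subdomains of size $L$, and the initial guess $V^0$ lies above the
discrete solution $V^*$, then
\[
\|V^k-V^*\|\le C\left(e^{-ckL}\|V^0-V^*\|+k^{-\theta}e^{-ckh}\right)
\]
in the maximum norm (Theorem~\ref{t:main}). Thus
$O(\varepsilon^{-1/\theta}+L^{-1}\log(1/\varepsilon))$ iterations suffice on
every grid, although there is no overlap. The estimate also holds when the
interface problem, identified in \cite{F18} as the bottleneck of the method,
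is replaced by one explicit update. A matching lower bound holds for a fixed
equation in the plane (Theorem~\ref{t:low}).

These assumptions are stronger than those needed for convergence alone.
They allow upwind and semi-Lagrangian schemes for any coercive Bellman
Hamiltonian with bounded H\"older data, after relaxation of the controls, and
a large constant is always an admissible initial guess. Nothing is assumed
about the characteristics or about compatibility of the boundary data with
the equation.

The proof averages twice. The mean of $m$ consecutive iterates is a
subsolution except on the interface, where its residual is $O(1/(mh))$.
A further average in space, at scale $\delta$, reduces this to
$O(1/(m\delta))$. Averaging subsolutions of convex equations is a classical
device \cite{BCD97}, which Krylov \cite{K00} and Barles and Jakobsen
\cite{BJ02} used to bound discretization errors. Near the boundary we use
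inward translations, as is customary for state constraints \cite{S86}. What
we add is the combination with the average over iterations, which removes $h$
from the estimate.

Section~\ref{s:2} introduces the schemes. Section~\ref{s:3} describes the
algorithm and proves the rate. Section~\ref{s:4} proves its optimality and
discusses the number of subdomains. Section~\ref{s:5} treats obstacle
problems and three situations in which no mesh-independent rate exists.

\section{The discrete problem and Howard's algorithm}\label{s:2}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $\lambda>0$, and $\cA$
a compact metric space. The continuous problem is
\begin{equation}\label{hj}
\lambda v+H(x,Dv)=0\ \text{ in }\Omega,\qquad v=g\ \text{ on }\partial\Omega,
\end{equation}
where $H(x,p)=\max_{a\in\cA}\{-f(x,a)\cdot p-l(x,a)\}$. The formulation with a
minimum used in \cite{F18} is obtained by changing the signs of $v$, $l$ and
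$g$, which exchanges ``above'' and ``below''.

Throughout, $|\cdot|$ is the maximum norm of $\R^d$ and $0<h\le1$. We set
\[
G=\Omega\cap h\Z^d,\qquad Q(x,r)=\{y\in h\Z^d:|y-x|\le r\},\qquad
\|V\|=\max_G|V|.
\]
A \emph{lattice path} is a sequence of nodes with increments $\pm he_i$. The
datum $g$ is given on $h\Z^d\setminus G$, and $X$ is the set of functions on
$h\Z^d$ equal to $g$ outside $G$. Fix an integer $R\ge1$ and the stencil
$S=\{\zeta\in\Z^d:0<|\zeta|\le R\}$. For $x\in G$ let
\begin{equation}\label{scheme}
F[V](x)=\lambda V(x)+\max_{a\in\cA}
\Big\{\sum_{\zeta\in S}b_\zeta(x,a)D_\zeta V(x)-l(x,a)\Big\},
\end{equation}
where $D_\zeta V(x)=(V(x)-V(x+h\zeta))/h$. Note that $F[V](x)$ is convex in
$V$. The discrete problem is to find $V^*\in X$ with $F[V^*]=0$ on $G$.
A function $V\in X$ is a \emph{supersolution} if $F[V]\ge0$ on $G$, and a
\emph{subsolution} if $F[V]\le0$ on $G$.

We use the following hypotheses, with constants $M,\nu>0$ and
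$\theta\in(0,1]$. The coefficients may depend on $h$.
\begin{itemize}
\item[\bf(H1)] \emph{Monotonicity and boundedness.} The functions $b_\zeta$
and $l$ are continuous in $a$, $b_\zeta\ge0$, $\sum_\zeta b_\zeta\le M$,
$|l|\le M$ and $|g|\le M$.
\item[\bf(H2)] \emph{Regularity.} We have $|g(x)-g(y)|\le M|x-y|^\theta$
outside $G$, and for $x,y\in G$ and $a\in\cA$,
\[
\sum_\zeta|b_\zeta(x,a)-b_\zeta(y,a)|+|l(x,a)-l(y,a)|\le M|x-y|^\theta .
\]
\item[\bf(H3)] \emph{Controllability.} For each $x\in G$ and
$e\in\{\pm e_1,\dots,\pm e_d\}$ there is $a\in\cA$ with $b_e(x,a)\ge\nu$ and
$b_\zeta(x,a)=0$ for $\zeta\ne e$.
\end{itemize}

Put $\tau=h/(M+\lambda h)$ and $TV=V-\tau F[V]$. Under (H1), $TV(x)$ is a
minimum of affine functions of $V$ whose coefficients are nonnegative and
have sum $1-\lambda\tau$. So $T$ preserves order and is a contraction of
factor $1-\lambda\tau$. Consequently, for $B\subset G$ and $V\in X$ there is
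exactly one $P_BV\in X$ such that
\[
F[P_BV]=0\ \text{ on }B,\qquad P_BV=V\ \text{ outside }B .
\]
In particular $V^*$ exists and is unique. Howard's algorithm (HA) computes
$P_BV$ by alternately choosing maximizing controls in \eqref{scheme} and
solving the resulting linear system on $B$. It converges, and stops after
finitely many steps if $\cA$ is finite \cite{BMZ09}. As in \cite{F18}, we
regard these local problems as solved exactly.

We shall often use the standard comparison principle.

\begin{lemma}\label{l:comp}
Assume (H1). Let $B\subset G$, $t\ge0$, and let $U,V$ be functions on
$h\Z^d$. If $F[U]\le F[V]+\lambda t$ on $B$ and $U\le V+t$ on
$(B+hS)\setminus B$, then $U\le V+t$ on $B$.
\end{lemma}

\begin{proof}
Suppose that $\max_B(U-V)>t$, and let $x\in B$ attain the maximum. Then
$D_\zeta U(x)\ge D_\zeta V(x)$ for all $\zeta$. Hence
$F[U](x)-F[V](x)\ge\lambda(U-V)(x)>\lambda t$, a contradiction.
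\end{proof}

Let $M_0=\max(M,M/\lambda)$. The elements of $X$ equal to $M_0$ and to $-M_0$
on $G$ are a supersolution and a subsolution, so $\|V^*\|\le M_0$.

\begin{example}[Upwind scheme]\label{ex:up}
Let $f,l,g$ be bounded and uniformly $\theta$-H\"older in $x$, with $f,l$
continuous in $a$. Take $R=1$, $b_{\pm e_i}=\max(\pm f_i,0)$, and all other
$b_\zeta$ zero. Then (H1) and (H2) hold. Hypothesis (H3) holds if $f(x,\cA)$
contains the vectors $\pm\nu e_i$.
\end{example}

\begin{example}[Semi-Lagrangian scheme]
For the same data, with $|f|\le R$ and $\lambda h\le1/2$, consider
$V(x)=\min_a\{hl(x,a)+(1-\lambda h)\mathbb I[V](x+hf(x,a))\}$, where
$\mathbb I$ is multilinear interpolation. This is $F[V]=0$ with
\[
b_\zeta=(1-\lambda h)\prod_{i=1}^d\max(1-|f_i-\zeta_i|,0).
\]
Again (H1) and (H2) hold. If $f(x,\cA)$ contains the vectors $\pm\nu e_i$,
with $\nu\le1$, then (H3) holds with constant $\nu/2$.
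\end{example}

\begin{remark}
If $H$ is coercive in $p$, uniformly in $x$, the convex hull of $f(x,\cA)$
contains a fixed ball centred at the origin. Replacing $\cA$ by the
probability measures on $\cA$ leaves $H$ unchanged, and both schemes then
satisfy (H3).
\end{remark}

\section{Domain Decomposition and Rate of Convergence}\label{s:3}

We split the grid into disjoint sets, $G=G_1\cup\dots\cup G_n\cup\Gamma$.
The nonempty \emph{interface} $\Gamma$ separates the \emph{subdomains} $G_i$:
$b_\zeta(x,\cdot)=0$ whenever $x$ and $x+h\zeta$ lie in different subdomains.
We call the decomposition \emph{regular of size} $L\in[h,1]$, with constant
$K$, if the following hold.
\begin{itemize}
\item[\bf(D1)] \emph{Thin interface.} For all $x\in\R^d$ and $r\ge h$,
\[
\#\big(\Gamma\cap Q(x,r)\big)\le K\Big(\frac rh\Big)^d\frac{h}{\min(r,L)} .
\]
\item[\bf(D2)] \emph{Connectivity.} Any $x,y\in G$ are joined by a lattice
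path in $G$ that has at most $K|x-y|/h$ steps and visits $\Gamma$ at most
$K(1+|x-y|/L)$ times.
\end{itemize}

\begin{example}[Boxes and strips]\label{ex:box}
Let $\Omega$ be a box with more than $R$ nodes in each direction. Let
$\Gamma$ be a union of slabs orthogonal to the axes, each $R$ nodes thick,
with parallel slabs at distance at least $L\ge2h$. A cube $Q(x,r)$ meets
$O(1+r/L)$ slabs, each in $O((r/h)^{d-1})$ nodes, which gives (D1). For (D2),
given $x\ne y$, move each of them off $\Gamma$ in at most $dR$ steps, and
join the new points by changing one coordinate at a time. This last path
crosses each slab at most once. So $K$ depends only on $d$ and $R$.
\end{example}

\subsection{Parallel Howard's Algorithm}

Table~\ref{tab} gives the algorithm of \cite{F18} and an \emph{explicit
variant}, in which the interface nodes are updated independently of one
another. The results of this section apply to both. We write
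$E_k=\|V^k-V^*\|$.

\begin{table}[ht]
\hrule\smallskip
\centerline{\sc Parallel Howard's Algorithm (PHA)}
\smallskip\hrule\medskip
Choose $V^0\in X$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item[1)] \emph{(Subdomains)} Compute $W^k=P_{G\setminus\Gamma}V^k$, by
running HA on $G_1,\dots,G_n$ in parallel.
\item[2)] \emph{(Interface)} Compute $V^{k+1}=P_\Gamma W^k$ by HA.
\end{enumerate}
In the explicit variant, step 2 is replaced by:
\begin{enumerate}
\item[2$'$)] Set $V^{k+1}=TW^k$ on $\Gamma$ and $V^{k+1}=W^k$ elsewhere.
\end{enumerate}
\hrule
\caption{The PHA and its explicit variant.}\label{tab}
\end{table}

We first record what the classical contraction argument gives.

\begin{proposition}\label{p:basic}
Assume (H1).
\begin{itemize}
\item[(i)] The map $V^k\mapsto V^{k+1}$ preserves order and fixes $V^*$.
\item[(ii)] For every $V^0\in X$, $k\ge0$ and $m\ge1$, we have
$E_{k+m}\le(1-\lambda\tau)^{m-1}E_k$.
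\item[(iii)] If $V^0$ is a supersolution, so are all $V^k$ and $W^k$.
Moreover $V^k\ge W^k\ge V^{k+1}\ge V^*$, and $V^{k+1}\le TW^k$ on $\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Lemma~\ref{l:comp} and the monotonicity of $T$.

For (ii), let $t_k=\max_\Gamma|V^k-V^*|$. Lemma~\ref{l:comp} gives
$\|W^k-V^*\|\le t_k$, and then $E_{k+1}\le t_k$ for either interface step. On
$\Gamma$ the function $V^{k+1}$ equals $TV^{k+1}$ or $TW^k$. Hence
$t_{k+1}\le(1-\lambda\tau)t_k$, and (ii) follows.

For (iii), each step applied to a supersolution lowers it, by
Lemma~\ref{l:comp} or by the definition of $T$. At a node which is not
updated, lowering the neighbours cannot decrease $F$. At an updated node,
$F=0$ after steps 1 and 2, while after step 2$'$ we have
$TV^{k+1}\le TW^k=V^{k+1}$, that is, $F[V^{k+1}]\ge0$. So all iterates are
supersolutions, and they lie above $V^*$ by Lemma~\ref{l:comp}. Finally, on
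$\Gamma$ step 2 gives $V^{k+1}=TV^{k+1}\le TW^k$, and step 2$'$ gives
equality.
\end{proof}

\subsection{Subsolutions with a defect on the interface}

In the rest of this section, $C$ and $c$ denote positive constants depending
only on $\Omega,\lambda,M,\nu,\theta,R$ and $K$. For a residual of size
$\eta/h$, the comparison principle bounds the error by $\eta/(\lambda h)$.
The key point is that $h$ disappears if the residual is confined to $\Gamma$.

\begin{proposition}\label{p:key}
Assume (H1)--(H3) and (D1)--(D2). Let $\eta\ge0$ and $U\in X$ satisfy
\[
U\ge V^*,\qquad F[U]\le\frac\eta h\,\one_\Gamma\quad\text{on }G .
\]
Then, for every $\delta\in(0,1]$,
\begin{equation}\label{key}
\|U-V^*\|\le C\Big(\delta^\theta+\frac{\eta}{\min(\delta,L)}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 0: preparation.} Since $\Omega$ is bounded and Lipschitz, there are
finitely many open sets $O_j$ covering $\overline\Omega$, vectors $w_j$, and
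$r_0>0$ such that
\begin{equation}\label{cone}
x+rw_j+[-r,r]^d\subset\Omega
\qquad\text{for }x\in\overline\Omega\cap O_j,\quad 0<r\le r_0 .
\end{equation}
Indeed, where $\Omega$ is the region above a Lipschitz graph one takes a long
vertical vector, and in the interior one takes $w_j=0$. Choose smooth
functions $\chi_j\ge0$, compactly supported in $O_j$, with $\sum_j\chi_j=1$
near $\overline\Omega$. Fix $\delta_0\in(0,1]$ so small that
$(R+2)\delta_0\le r_0$, the closed $R\delta_0$-neighbourhood of
$\operatorname{supp}\chi_j$ lies in $O_j$, and $\sum_j\chi_j=1$ on the closed
$R\delta_0$-neighbourhood of $\overline\Omega$.

If $\delta<h$, Lemma~\ref{l:comp} gives
$U-V^*\le\eta/(\lambda h)\le\eta/(\lambda\delta)$, which implies \eqref{key}.
The case $\delta>\delta_0$ follows from the case $\delta=\delta_0$, because
$\min(\delta_0,L)\ge\delta_0\min(\delta,L)$. We may therefore assume
$h\le\delta\le\delta_0$. Set
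\[
\mu=\min(\delta,L),\qquad \sigma=\delta^\theta+\eta/\mu ,
\]
and note that $h+\eta\le\sigma$.

\emph{Step 1: oscillation of $U$.} Use the control of (H3) in the inequality
for $F[U]$. Since $U\ge-M_0$, we obtain
\begin{equation}\label{edge}
U(x)-U(x+he)\le C\big(h+\eta\one_\Gamma(x)\big)
\qquad (x\in G,\ e=\pm e_i).
\end{equation}
Let $C_0=R+2+(R+2)\max_j|w_j|$. Sum \eqref{edge} in both directions along the
path of (D2). As $\delta\le\delta^\theta$ and $1+\delta/L\le2/\mu$, this gives
\begin{equation}\label{osc}
|U(x)-U(y)|\le C\sigma\qquad(x,y\in G,\ |x-y|\le C_0\delta).
\end{equation}
Let $N(x)=\#(\Gamma\cap Q(x,Rh))$. Summing \eqref{edge} in both directions
along a shortest lattice path from $x$ to $x+h\zeta$ gives, for $\zeta\in S$,
\begin{equation}\label{grad}
|D_\zeta U(x)|\le C\Big(1+\frac\eta hN(x)\Big)
\qquad\text{whenever }Q(x,Rh)\subset G .
\end{equation}

\emph{Step 2: local averages.} Let $z_j\in h\Z^d$ be a node nearest to
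$(R+2)\delta w_j$, and define on $h\Z^d$
\[
U_j(y)=\frac1{\#Z_j}\sum_{z\in Z_j}U(y+z),\qquad Z_j=Q(z_j,\delta).
\]
Fix $x\in G$, and call $j$ \emph{active} if $\chi_j$ does not vanish
identically on $Q(x,Rh)$. For active $j$ we have $x\in O_j$. By \eqref{cone}
with $r=(R+2)\delta$, it follows that $Q(x+z,Rh)\subset G$ for all $z\in Z_j$.
All these nodes are within $C_0\delta$ of $x$, so \eqref{osc} yields
\begin{equation}\label{close}
|U_j(y)-U(x)|\le C\sigma\qquad(y\in Q(x,Rh),\ j\text{ active}).
\end{equation}
For active $j$ and $z\in Z_j$, (H2) and \eqref{grad} give
\begin{align*}
F[U(\cdot+z)](x)
&\le F[U](x+z)+M|z|^\theta\Big(1+\max_\zeta|D_\zeta U(x+z)|\Big)\\
&\le C\delta^\theta+C\frac\eta hN(x+z).
\end{align*}
We have $\#Z_j\ge(\delta/h)^d$, while (D1) gives
\[
\sum_{z\in Z_j}N(x+z)\le(2R+1)^d\,\#\big(\Gamma\cap Q(x+z_j,(R+1)\delta)\big)
\le C\Big(\frac\delta h\Big)^d\frac h\mu .
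\]
Averaging over $z$ and using the convexity of $F$, we conclude that
\begin{equation}\label{locsub}
F[U_j](x)\le C\sigma\qquad(j\text{ active}).
\end{equation}

\emph{Step 3: gluing.} Let $\widetilde U=\sum_j\chi_jU_j$. By \eqref{close},
\begin{equation}\label{close2}
|\widetilde U(y)-U(x)|\le C\sigma\qquad(x\in G,\ y\in Q(x,Rh)).
\end{equation}
For $x\in G$ we have $\sum_jD_\zeta\chi_j(x)=0$, and therefore
\[
D_\zeta\widetilde U(x)=\sum_j\chi_j(x)D_\zeta U_j(x)
+\sum_jD_\zeta\chi_j(x)\big(U_j(x+h\zeta)-U(x)\big).
\]
Only active indices contribute, and $|D_\zeta\chi_j|\le C$. So the last sum is
at most $C\sigma$ in absolute value, by \eqref{close}. Convexity, (H1) and
\eqref{locsub} now give
\begin{equation}\label{sub}
F[\widetilde U](x)\le\sum_j\chi_j(x)F[U_j](x)+C\sigma\le C\sigma
\qquad(x\in G).
\end{equation}

\emph{Step 4: boundary values.} Let $x\in G$ and $y\in Q(x,Rh)\setminus G$.
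Let $y'$ be the first node outside $G$ on a shortest lattice path from $x$ to
$y$. Summing \eqref{edge} over the at most $dR$ steps from $x$ to $y'$, and
using (H2), we get
\[
U(x)\le g(y')+C(h+\eta)\le g(y)+C\sigma .
\]
By \eqref{close2}, $\widetilde U\le V^*+C\sigma$ on $(G+hS)\setminus G$.
Together with \eqref{sub} and Lemma~\ref{l:comp}, this gives
$\widetilde U\le V^*+C\sigma$ on $G$. Finally \eqref{close2} with $y=x$ gives
$U\le V^*+C\sigma$ on $G$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{t:main}
Assume (H1)--(H3) and (D1)--(D2). There are constants $C,c>0$, depending only
on $\Omega,\lambda,M,\nu,\theta,R,K$, such that the PHA and its explicit
variant have the following properties.
\begin{itemize}
\item[(i)] If $V^0\ge V^*$, for instance if $V^0=M_0$ on $G$, then for all
$k\ge1$
\begin{equation}\label{rate}
0\le V^k-V^*\le C\left(e^{-ckL}\|V^0-V^*\|+k^{-\theta}e^{-ckh}\right).
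\end{equation}
\item[(ii)] If $V^0$ is a supersolution, $0<\varepsilon\le1$ and
$\|V^{k+1}-V^k\|\le\varepsilon$, then
\[
\|V^{k+1}-V^*\|\le C\left(\varepsilon^{\theta/(1+\theta)}+\varepsilon/L\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The element of $X$ equal to $V^*+E_0$ on $G$ is a supersolution above $V^0$
with the same error. By Proposition~\ref{p:basic}(i), we may thus assume in
both parts that $V^0$ is a supersolution. The errors $E_k$ are then
nonincreasing.

On $G\setminus\Gamma$ we have $F[W^i]=0$. On $\Gamma$ we have $W^i=V^i$ and
$TW^i\ge V^{i+1}$. Hence
\begin{equation}\label{res}
F[W^i]\le\tau^{-1}(V^i-V^{i+1})\one_\Gamma\quad\text{on }G .
\end{equation}
Recall that $\tau^{-1}\le(M+\lambda)/h$. Proposition~\ref{p:key} with $U=W^k$,
$\eta=(M+\lambda)\varepsilon$ and $\delta=\varepsilon^{1/(1+\theta)}$ proves
(ii), since $V^*\le V^{k+1}\le W^k$.

For (i), take $k\ge0$, $m\ge1$ and $U=\frac1m\sum_{i=k}^{k+m-1}W^i$. Then
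$U\in X$ and $U\ge V^{k+m}\ge V^*$. The right side of \eqref{res} telescopes,
so by convexity
\[
F[U]\le\frac{V^k-V^{k+m}}{m\tau}\one_\Gamma
\le\frac{(M+\lambda)E_k}{mh}\one_\Gamma .
\]
Proposition~\ref{p:key} gives a constant $C_1\ge1$ such that
\begin{equation}\label{rec}
E_{k+m}\le C_1\Big(\delta^\theta+\frac{E_k}{m\delta}\Big)
\qquad(0<\delta\le L).
\end{equation}
Call \emph{stage of scale $\delta$} a run of
$\lceil4C_1/\delta\rceil\le5C_1/\delta$ iterations. By \eqref{rec} it turns an
error $E$ into an error at most $C_1\delta^\theta+E/4$.

Perform $n_1$ stages of scale $L$. The error is then at most
$4^{-n_1}E_0+2C_1L^\theta$. Continue with one stage of each scale $2^{-i}L$,
$i=1,\dots,n_2$. Since $2^\theta\le2$, induction on $i$ shows that the final
error is at most
\[
4^{-n_1}E_0+2C_1(2^{-n_2}L)^\theta .
\]
The number of iterations used is at most $5C_1(n_1+2^{n_2+1})/L$.

Given $k\ge1$, let $s=kL/(10C_1)$. If $s\ge2$, take $n_1=\lfloor s\rfloor$ and
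the largest $n_2\ge0$ with $2^{n_2+1}\le s$. Then at most $k$ iterations are
used, and $2^{-n_2}L\le40C_1/k$. If $s<2$, use $E_k\le E_0$. In both cases
\begin{equation}\label{half}
E_k\le16\cdot4^{-kL/(10C_1)}E_0+Ck^{-\theta}.
\end{equation}
Finally $\lambda\tau\ge\lambda h/(M+\lambda)$, so
Proposition~\ref{p:basic}(ii) gives $E_k\le Ce^{-ckh}E_{\lceil k/2\rceil}$.
Applying \eqref{half} to $E_{\lceil k/2\rceil}$ proves \eqref{rate}.
\end{proof}

Part (ii) shows that the stopping test of \cite{F18} controls the true error
uniformly in the mesh. Contraction alone gives a bound of order
$\varepsilon/h$.

\section{Worst-case performance, tuning parameters}\label{s:4}

We now show that every term of \eqref{rate} is needed. In the example, the
optimal trajectories are small loops around points of the interface, and
there are loops at all scales.

\begin{theorem}\label{t:low}
Let $\theta\in(0,1]$. There is a problem \eqref{hj} on $\Omega=(-1,1)^2$ with
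four controls, whose upwind scheme satisfies (H1)--(H3) with $M=\nu=1$, and
there are $c',C',h_0>0$ with the following property. Let $h\le h_0$ be a power
of $2$, let $L\in[2h,1]$ be a multiple of $h$, and let
$\Gamma=\{x\in G:x_1\in L\Z\}$. Then $V^0=1$ is a supersolution, and for the
PHA and its explicit variant
\[
\|V^k-V^*\|\ge c'\left(e^{-C'kL}+k^{-\theta}e^{-C'kh}\right)
\qquad\text{for all }k\ge1 .
\]
\end{theorem}

These decompositions are regular of size $L$ by Example~\ref{ex:box}.

\begin{proof}
\emph{Step 1: the problem.} Fix an integer $p\ge2/\theta$. For $j\ge1$ set
\[
\rho_j=2^{-j},\qquad\delta_j=2^{-pj-6},\qquad o_j=(0,\rho_j),
\]
so that $\delta_j\le\rho_j/64$ and $\delta_j^\theta\le\rho_j^2$. \emph{Loop}
$j$ is the square curve $\{|x-o_j|=2\delta_j\}$, oriented counterclockwise.
Let $\cA=\{\pm e_1,\pm e_2\}$, and let $\Sigma_a$ be the union over all loops
of the closed sides having direction $a$. We take
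\[
\lambda=1,\quad g=1,\quad f(x,a)=a,\quad
l(x,a)=\min\big(1,\operatorname{dist}(x,\Sigma_a)\big)^\theta ,
\]
with distances in the maximum norm, and $h_0=\delta_1$. Hypotheses (H1)--(H3)
hold, and $V^0=1$ is a supersolution because $l\le1$. With $\beta=1/(1+h)$,
the equation $F[V](x)=0$ reads
\begin{equation}\label{dp}
V(x)=\beta\min_{a\in\cA}\{hl(x,a)+V(x+ha)\}.
\end{equation}
By Proposition~\ref{p:basic}(i), (iii) and induction, the iterates of the
explicit variant lie above those of the PHA. So it suffices to treat the PHA.

Fix $j$ with $\delta_j\ge h$. Write $\delta=\delta_j$, $\rho=\rho_j$,
$r=\delta/h\in\mathbb N$ and $Q_j=Q(o_j,\rho/4)\subset G$. We claim that
\begin{equation}\label{claim}
E_k\ge\frac{\gamma\delta^\theta}{128},\qquad\text{where }
\gamma=\exp\big(-22-22k\min(\delta,L)\big).
\end{equation}
Let $y_0$ be a node of loop $j$. Following the loop has zero cost, so
\eqref{dp} gives $V^*(y_0)\le0$. It remains to bound $V^k(y_0)$ from below.

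\emph{Step 2: representation by a path.} For $i\ge1$, the function $V^i$
satisfies \eqref{dp} on $\Gamma$. It also satisfies \eqref{dp} on
$G\setminus\Gamma$, provided that $V^{i-1}$ is used at the neighbours in
$\Gamma$. Start from $y_0$ with index $i=k$ and follow minimizing controls,
$y_{t+1}=y_t+ha_t$. Lower the index by one at each \emph{entry}, that is, at
each move from $G\setminus\Gamma$ into $\Gamma$. Stop at the first time
$t^*\le\infty$ at which the index is zero or the path is outside $G$. The path
has at most $k$ entries. Since $V^0=g=1$,
\begin{equation}\label{path}
V^k(y_0)=\sum_{t<t^*}\beta^{t+1}h\,l(y_t,a_t)+\beta^{t^*}.
\end{equation}

\emph{Step 3: blocks of moves.} Call a move from $x$ in direction $a$
\emph{cheap} if $l(x,a)<\delta^\theta$, and \emph{expensive} otherwise.
A \emph{block} consists of $22r$ consecutive moves. It is \emph{crossing} if
it visits both $\{x_1\le-\delta\}$ and $\{x_1\ge\delta\}$. A crossing block
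enters each interface line with $0\le x_1<\delta$ from a node outside
$\Gamma$, because $L\ge2h$. It thus contains at least $\lceil\delta/L\rceil$
entries.

We show that \emph{a non-crossing block contained in $Q_j$ has at least $r$
expensive moves}. All other loops are at distance at least $\rho/8$ from
$Q_j$. So a cheap move starts at distance less than $\delta$ from the side of
loop $j$ with the same direction. In coordinates centred at $o_j$, its
starting point satisfies $|x|<3\delta$, and also
\[
x_1<-\delta\ \text{ (down)},\qquad x_1>\delta\ \text{ (up)},\qquad
x_2<-\delta\ \text{ (right)},\qquad x_2>\delta\ \text{ (left)},
\]
according to the direction. Consider the coordinate $x\cdot a$ truncated to
$[-3\delta,3\delta]$. A cheap move in direction $a$ raises it by $h$. Only
moves in direction $-a$ lower it, each by at most $h$. Hence, along any run of
consecutive moves in $Q_j$,
\begin{equation}\label{count}
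\#\{\text{cheap moves in direction }a\}\le6r+\#\{\text{moves in direction }-a\}.
\end{equation}

The conditions above are invariant under rotation by $\pi$, so we may assume
that $x_1>-\delta$ throughout the block. Suppose that it has $q<r$ expensive
moves. All downward moves are expensive, so by \eqref{count} there are at most
$6r+q$ cheap upward moves. A cheap right move cannot come after a cheap left
move, since this would require more than $2r$ downward moves. Cut the block
just before its first cheap left move, if there is one. All left moves in the
first part, and all right moves in the second, are expensive. By
\eqref{count}, the block has at most $6r+q$ cheap right moves and at most
$6r+q$ cheap left moves. Its length is then at most $18r+4q<22r$, a
contradiction.

\emph{Step 4: proof of \eqref{claim}.} Let
$J=\lfloor k\min(1,L/\delta)\rfloor+1/\delta$ and $t_0=22rJ$. Then
$\beta^{t_0}\ge e^{-22\delta J}\ge\gamma$. We use \eqref{path} in three cases.
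\begin{itemize}
\item If $t^*\le t_0$, then $V^k(y_0)\ge\gamma$.
\item Suppose that $t^*>t_0$ and the path leaves $Q_j$ within $t_0$ moves.
Before leaving, it makes at least $\rho/(8h)$ moves from nodes with
$\rho/8\le|x-o_j|\le\rho/4$. These nodes are at distance at least $\rho/16$
from every loop, so $l\ge\rho/16$ there. Hence
$V^k(y_0)\ge\gamma\rho^2/128\ge\gamma\delta^\theta/128$.
\item Otherwise the first $t_0$ moves form $J$ blocks contained in $Q_j$. At
most $k/\lceil\delta/L\rceil\le k\min(1,L/\delta)$ of them are crossing, so at
least $1/\delta$ are not. By Step 3 there are at least $r/\delta=1/h$
expensive moves, and $V^k(y_0)\ge\gamma\delta^\theta$.
\end{itemize}

\emph{Step 5: choice of the loop.} For $j=1$, \eqref{claim} bounds $E_k$ below
by a constant times $e^{-22kL}$. Next, take the smallest $\delta_j$ with
$\delta_j\ge\max(h,\delta_1/k)$. Then $\delta_j\ge\delta_1/k$ and
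$k\delta_j\le2^p(kh+\delta_1)$. So \eqref{claim} bounds $E_k$ below by a
constant times $k^{-\theta}\exp(-22\cdot2^pkh)$. The constants depend only on
$\theta$, and the mean of the two bounds gives the theorem.
\end{proof}

\begin{remark}
In Theorem~\ref{t:low} the control set is finite and the error is positive for
every $k$. The finite termination asserted in Proposition~3 of the arXiv
version of \cite{F18} therefore does not hold for upwind schemes in general.
A repeated policy need not give a repeated iterate, because the interface
values have changed in between.
\end{remark}

\begin{remark}
Let $\theta=1$ and $V^0=M_0$, and ask for the accuracy $\sqrt h$, the order of
the classical error estimates for monotone schemes \cite{CL84}. Under the
hypotheses of Theorem~\ref{t:main} it is reached in
\[
O\big(h^{-1/2}+L^{-1}\log(1/h)\big)
\]
iterations, compared with $O(h^{-1}\log(1/h))$ from contraction. By
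Theorem~\ref{t:low} this count has the optimal order in the worst case. The
subdomains can thus be refined down to $L=\sqrt h\log(1/h)$ while the count
remains $O(h^{-1/2})$. With the explicit variant, no system has to be solved
on the resulting large interface. These counts concern outer iterations, not
the steps of HA inside each subdomain.
\end{remark}

\section{Extensions and Special Cases}\label{s:5}

After one extension, we examine the role of the initial guess, of
controllability and of convexity. In the three counterexamples $h=1/n$ with
$n\ge2$, $\lambda=1$ and $g=0$, and the decomposition is regular of size $1$.

\subsection{Obstacle problems}

Let $\psi$ be bounded and $\theta$-H\"older. The equation
$\max(F[V],V-\psi)=0$ is equivalent to $\max(F[V],\lambda V-\lambda\psi)=0$.
This has the form \eqref{scheme}, with one more control for which $b_\zeta=0$
and $l=\lambda\psi$. Hypotheses (H1)--(H3) are preserved, with a larger $M$,
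so Theorem~\ref{t:main} applies.

\subsection{Initialization from below}

Consider $v+|v'|=1$ on $(-1,1)$, the first test of \cite{F18}, with
$\Gamma=\{0\}$. The upwind scheme with controls $\pm1$ satisfies (H1)--(H3)
and reads
\[
V(x)=(1+h)^{-1}\big(h+\min\{V(x-h),V(x+h)\}\big).
\]
Its solution has $V^*(0)=1-(1+h)^{-n}\ge1/2$. Start from $V^0=0$. The iterates
are nonnegative by comparison, so $V^{k+1}(0)\le h+W^k(h)\le2h+V^k(0)$. Hence
$E_k\ge1/2-2kh$, and at least $1/(8h)$ iterations are needed for an error
of $1/4$.

\subsection{Uncontrollable dynamics}

Let $\Omega=(-1,1)^2$, with a single control, $f=(1,1)$ and $l=0$. Then
$V^*=0$. The upwind scheme satisfies (H1) and (H2), and reads
\[
V(x)=\frac1{1+h/2}\cdot\frac{V(x+he_1)+V(x+he_2)}2 .
\]
Let $\Gamma$ be the diagonal $\{x_1=x_2\}$. It satisfies (D1), and also (D2),
since a path made of one horizontal and one vertical segment meets it at most
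twice. Take $V^0=1$ on $G$.

Consider the random walk from the origin with equally likely steps $he_1$ and
$he_2$. It stays in $G$ at all times $t<n$. Let $t_k$ be the time of its
$k$-th return to $\Gamma$. Expanding the scheme as in Step~2 of the proof of
Theorem~\ref{t:low} gives
\[
V^k(0)\ge(1+h/2)^{-n}\,\mathbb P(t_k<n)\ge e^{-1/2}\,\mathbb P(t_k<n).
\]
The quantity $(x_1-x_2)/h$ performs a simple random walk on $\Z$, which is
recurrent. Hence $\liminf_{h\to0}E_k\ge e^{-1/2}$ for every fixed $k$.

\subsection{Max-min problems}

The PHA is also proposed in \cite{F18} for max-min equations. Consider
$v+\big||v'|-1\big|=1$ on $(-1,1)$, whose Hamiltonian is coercive but not
convex, and the consistent monotone scheme
\[
F[V]=V-1+\max\big\{D_1V-1,\ D_{-1}V-1,\ \min(D_1V,D_{-1}V)+1\big\}.
\]
Its solution is $V^*=0$. The construction of $P_B$ and Lemma~\ref{l:comp} do
not use convexity and remain valid. Take $\Gamma=\{0\}$ and the supersolution
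$V^0=1$ on $G$.

Suppose that $V^k(0)\ge1-s$ with $s\ge0$. The function $\Phi(x)=1-s-|x|$
satisfies $F[\Phi]=\Phi-1\le0$ on $G\setminus\{0\}$, so $W^k\ge\Phi$ by
comparison. Let $\Psi$ be $\Phi$ with its value at $0$ lowered by $2h$. Then
$D_{\pm1}\Psi(0)=-1$ and $F[\Psi](0)=-s-2h\le0$. Comparison on $\Gamma$ gives
$V^{k+1}(0)\ge1-s-2h$. By induction $E_k\ge1-2kh$, so Theorem~\ref{t:main}
does not extend to this class.

\section{Conclusions}

For controllable Bellman schemes with $\theta$-H\"older data and regular
decompositions, the PHA started from above converges uniformly in the mesh.
Its error is $O(e^{-ckL}+k^{-\theta}e^{-ckh})$, and this is attained in the
plane up to the constants. Neither overlap nor an exact interface solve is
needed for this rate.

The proof uses translations of a uniform grid and the form (H3) of
controllability. It does not cover unstructured meshes or Lax--Friedrichs
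schemes. The lower bound concerns the whole class of equations and leaves room
for faster rates in subclasses, such as uniformly convex Hamiltonians.

\begin{thebibliography}{99}

\bibitem{BCD97} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and
Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}, Birkh\"auser,
1997.

\bibitem{BJ02} G. Barles and E. R. Jakobsen, On the convergence rate of
approximation schemes for Hamilton--Jacobi--Bellman equations, \emph{ESAIM:
M2AN} 36 (2002), 33--54.

\bibitem{BT89} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and
Distributed Computation: Numerical Methods}, Prentice Hall, 1989.

\bibitem{BMZ09} O. Bokanowski, S. Maroso and H. Zidani, Some convergence
results for Howard's algorithm, \emph{SIAM J. Numer. Anal.} 47 (2009),
3001--3026.

\bibitem{CCFP12} S. Cacace, E. Cristiani, M. Falcone and A. Picarelli, A patchy
dynamic programming scheme for a class of Hamilton--Jacobi--Bellman equations,
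\emph{SIAM J. Sci. Comput.} 34 (2012); arXiv:1109.3577.

\bibitem{CFLS94} F. Camilli, M. Falcone, P. Lanucara and A. Seghini, A domain
decomposition method for Bellman equations, \emph{Contemp. Math.} 180 (1994),
477--483.

\bibitem{CV12} A. Chacon and A. Vladimirsky, Fast two-scale methods for eikonal
equations, \emph{SIAM J. Sci. Comput.} 34 (2012); arXiv:1110.6220.

\bibitem{CK26} N. Cho and Y. Kim, Policy iteration for stationary discounted
Hamilton--Jacobi--Bellman equations: a viscosity approach, arXiv:2604.10191
(2026).

\bibitem{CL84} M. G. Crandall and P.-L. Lions, Two approximations of solutions
of Hamilton--Jacobi equations, \emph{Math. Comp.} 43 (1984), 1--19.

\bibitem{F18} A. Festa, Domain decomposition based parallel Howard's algorithm,
\emph{Math. Comput. Simulation} 147 (2018), 121--139. Statements are cited
from the preprint arXiv:1407.5044 (2014).

\bibitem{H60} R. A. Howard, \emph{Dynamic Programming and Markov Processes},
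MIT Press, 1960.

\bibitem{K00} N. V. Krylov, On the rate of convergence of finite-difference
approximations for Bellman's equations with variable coefficients,
\emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{S86} H. M. Soner, Optimal control with state-space constraint I,
\emph{SIAM J. Control Optim.} 24 (1986), 552--561.

\bibitem{S93} M. Sun, Domain decomposition algorithms for solving
Hamilton--Jacobi--Bellman equations, \emph{Numer. Funct. Anal. Optim.} 14
(1993), 145--166.

\bibitem{ZZ03} S. Zhou and W. Zhan, A new domain decomposition method for an
HJB equation, \emph{J. Comput. Appl. Math.} 159 (2003), 195--204.

\end{thebibliography}

\end{document}
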